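\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\disc}{\mathsf{disc}}
\newcommand{\lab}{\mathsf{lab}}
\newcommand{\kde}{\textsc{kde}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Kall}{\mathcal{K}_{\mathrm{all}}}
\DeclareMathOperator{\tr}{tr}

\title{Sorted Orders for Kernel Density Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Phillips and Tai showed that, for every coloring of a point set in $\R^d$ and every bandwidth, the discrepancy of Gaussian kernels is at most that of axis-aligned rectangles. We ask whether the rectangles can be replaced by one-dimensional ranges: intervals in a few sorted orders of $\R^d$. How many orders does it take?

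If all bandwidths must be served at once, then in every constant dimension $d\ge2$ the answer is $\Theta(\log\log n)$ for $n$ points. More generally, $k$ orders lose a factor $n^{2^{-\Theta(k)}}$. The lower bound holds even if the orders are chosen after seeing the points. The upper bound yields a deterministic streaming sketch of $O(1/\eps)$ words that approximates the kernel density estimate within $\eps$ at every location and bandwidth.

For a single bandwidth the dependence on $n$ disappears: $O(d\log d)$ orders suffice, with a loss depending only on $d$, and $d$ orders are necessary. The least VC-dimension of a range space that can replace the rectangles is then $(1+o(1))\log_2d$. The previous reductions have VC-dimension linear in $d$.
\end{abstract}

\section{Introduction}

On the real line, approximating a kernel density estimate is a problem about sorting. A Gaussian is an average of indicators of intervals, so any summary that preserves ranks also preserves the estimate~\cite{Phi13}. In higher dimensions the intervals have been replaced by balls~\cite{JKPV11} and by axis-aligned rectangles~\cite{PT18}. These reductions apply to every coloring, subset or sketch, however it was obtained. But they reduce to range counting problems that are much harder than computing ranks.

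This paper determines, up to small factors, how many sorted orders it takes to recover the one-dimensional picture in $\R^d$. The answer depends on whether the bandwidth is known in advance, a distinction that neither balls nor rectangles can see.

\paragraph{Formal definitions.}
Let $K_\sigma(x,p)=\exp(-\|x-p\|^2/\sigma^2)$ and $\kde_{P,\sigma}(x)=\frac1{|P|}\sum_{p\in P}K_\sigma(x,p)$. Write $\cK_\sigma=\{K_\sigma(x,\cdot)\mid x\in\R^d\}$ and $\Kall=\bigcup_{\sigma>0}\cK_\sigma$. For a family of functions $\cF$, a finite multiset $P\subset\R^d$ and a coloring $\chi:P\to\{-1,+1\}$, put
\[
\disc(P,\chi,\cF)=\sup_{f\in\cF}\Big|\sum_{p\in P}\chi(p)f(p)\Big|.
\]
We identify a range $R\subset\R^d$ with its indicator $\one_R$. A family of ranges $\cR$ \emph{dominates} $\cF$ with \emph{loss} $\Lambda<\infty$ if
\[
\disc(P,\chi,\cF)\le\Lambda\cdot\disc(P,\chi,\cR)\qquad\text{for all $P$ and $\chi$.}
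\]
The rectangle lemma of Phillips and Tai~\cite[Section 3]{PT18}, after rescaling, says that rectangles dominate $\Kall$ with loss $1$.

An \emph{order} is a total order. An \emph{interval} is a set that contains every point lying between two of its members. When a family of orders $\cO$ is used as a family of ranges, we mean all intervals of all its orders. Thus $k$ orders have only $O(kn^2)$ ranges on $n$ points, in any dimension.

\paragraph{Relationship between domination and expansions.}
An \emph{expansion} of $f$ over $\cR$ is a pointwise identity $f=\sum_R\lambda_R\one_R$ with countably many $R\in\cR$. Its \emph{cost} is $\sum_R|\lambda_R|$. If every $f\in\cF$ has an expansion of cost at most $\Lambda$, then $\cR$ dominates $\cF$ with loss $\Lambda$. Moreover, estimates of the counts $|P\cap R|$ within $\eps|P|$ then give $\sum_{p\in P}f(p)$ within $\Lambda\eps|P|$.

The converse holds on every finite set $X$. Colored multisets realize all integer weights on $X$. So by scaling and continuity, domination gives $|\langle w,f\rangle|\le\Lambda\max_R|\langle w,\one_R\rangle|$ for all $w\in\R^X$. By the separation theorem, the restriction of $f$ to $X$ has an expansion of cost at most $\Lambda$.

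\subsection{Known Results on Reductions for Kernels}

Table~\ref{tbl} compares the known reductions with the new ones.

\begin{table}[t]
\centering\small
\begin{tabular}{|r|c|c|l|}
\hline
Paper & Ranges & Loss & Restrictions\\ \hline
Joshi et al.~\cite{JKPV11} & balls (VC-dimension $d+1$) & $1$ & all bandwidths\\
Phillips and Tai~\cite{PT18} & rectangles (VC-dimension $2d$) & $1$ & all bandwidths\\
Phillips~\cite{Phi13} & one order & $1$ & all bandwidths, $d=1$\\ \hline
\textbf{Theorem~\ref{thm:one}} & $O(d\log d)$ orders & $O_d(1)$ & one bandwidth\\
\textbf{Theorem~\ref{thm:lb-one}} & at least $d$ orders needed & any finite & one bandwidth\\ \hline
\textbf{Theorem~\ref{thm:all}} & $O(rd^2\log d)$ orders & $O_d(n^{6d/2^r})$ & all bandwidths\\
\textbf{Theorem~\ref{thm:lb-all}} & any $k\le\frac1{13}\log_2\log_2n$ orders & $\ge n^{1/64^{k+1}}$ & all bandwidths, $d\ge2$\\ \hline
\end{tabular}
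\caption{Ranges whose discrepancy bounds that of Gaussian kernels under every coloring.}
\label{tbl}
\end{table}

\paragraph{Discrepancy approaches.}
Work after \cite{PT18} bypassed range spaces and colored the points for the kernel directly~\cite{PT20,KL19,Tai22,BR23}. In particular, Tai~\cite{Tai22} obtained discrepancy $O_d(1)$ for one Gaussian bandwidth. These results produce one good coloring, whereas domination concerns all colorings. Combined with the framework of Karnin and Liberty~\cite{KL19}, Tai's bound gives deterministic streaming coresets of $O_d(\eps^{-1}\log^2(\eps n))$ points for one bandwidth. With randomization the overhead becomes a squared double logarithm.

\paragraph{Sorting approaches.}
Zheng et al.~\cite{ZJPL13} build kernel coresets by selecting points along the Z-order. Chan, Har-Peled and Jones~\cite{CHJ20} reduce proximity problems in $\R^d$ to a bounded number of locality-sensitive orderings. Their guarantee concerns distances between pairs of points, not sums over points.

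\paragraph{Superpositions.}
An expansion over $k$ orders writes a function as a sum of $k$ terms, each of bounded variation along its own order. This resembles Kolmogorov's superposition theorem~\cite{Kol57}, which uses $2d+1$ terms but does not bound their variation. Schmidt-Hieber~\cite{SH21} transfers H\"older regularity to a single Z-order, with an exponent below $1/d$. Lai and Shen~\cite{LS21} study the functions whose outer terms are assumed to be Lipschitz.

\paragraph{Borrowed tools.}
Our upper bounds combine three known devices: Taylor expansion on cells, as in the fast Gauss transform~\cite{GS91}; digit blocks of doubling length, due to Brent~\cite{Bre76}; and evaluation of polynomials from small tables by Chinese remaindering, as in Kedlaya and Umans~\cite{KU11}. Grouping scales by residue class appears in \cite{CHJ20}. Our lower bounds use Dudley's sampling argument~\cite{Dud78}, Assouad's bound on dual VC-dimension~\cite{Ass83}, and a Gaussian vector confined to a subspace, as in Lovett and Meka~\cite{LM15}.

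\subsection{Our Results}

Section~\ref{sec:labels} gives a decomposition of smooth functions, from which Section~\ref{sec:upper} derives all the upper bounds. Sections~\ref{sec:lb-one} and~\ref{sec:lb-all} contain the lower bounds.

First, for all bandwidths and constant $d\ge2$, a constant loss on $n$ points takes $\Theta(\log\log n)$ orders (Theorems~\ref{thm:all} and~\ref{thm:lb-all}). In particular, no finite family of orders does everything that rectangles do.

Second, for one bandwidth, the least number of orders lies between $d$ and $O(d\log d)$. The least VC-dimension of any dominating family of ranges is $\log_2d+O(\log\log d)$ (Theorems~\ref{thm:one} and~\ref{thm:lb-one}). For the Laplace kernel, $O(d^2\log d)$ orders suffice.

Third, in constant dimension, a deterministic streaming sketch of $O(1/\eps)$ words serves every bandwidth (Corollary~\ref{cor:stream}). This removes both the logarithmic overhead and the fixed bandwidth from the streaming bounds above, for inputs of bounded precision. The sketch is not a coreset.

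Our constants grow very quickly with $d$, so the upper bounds are structural rather than practical. We do not close the gap between $d$ and $d\log d$.

\section{Decomposing Kernels using Short Labels}
\label{sec:labels}

A \emph{label} is a tuple of numbers computed from a point, and our orders will compare sequences of labels. We need labels that take few values, but from which a polynomial can be recovered to high precision by \emph{adding} one function of each label.

In this section and the next, $C$ denotes a constant that depends only on $d$ and may change from line to line. Fix
\[
m=8d,\qquad S=\lceil\log_2(2m)\rceil,\qquad k=8mS=O(d\log d).
\]
For $j\in\Z$ let $[p]_j=2^{-j}\lfloor2^jp\rfloor$, coordinatewise. A \emph{$j$-cell} is a level set of $[\cdot]_j$, that is, a half-open dyadic cube of side $2^{-j}$.

Given a \emph{stage} $t\ge0$ and a \emph{position} $\rho\in\Z$, cut the binary digits of $p$ at the depths
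\begin{equation}\label{eq:cuts}
j_s=2^{t+s}\big(\lceil\rho/2^s\rceil+1\big),\qquad s=0,\dots,S.
\end{equation}
Then $j_0=2^t(\rho+1)$ and $j_{s+1}-j_s\in\{2^{t+s},2^{t+s+1}\}$. The \emph{blocks} of $p$ are
\[
v_s=2^{j_s}\big([p]_{j_{s+1}}-[p]_{j_s}\big)\in[0,1)^d,\qquad 0\le s<S.
\]
Let $A$ be the set of tuples $a=(a_0,\dots,a_{S-1})$ of $d$-dimensional multi-indices with $\sum_s2^s|a_s|<2m$, and write $v^a=\prod_sv_s^{a_s}$. Note that $|A|\le C$.

\begin{lemma}\label{lem:labels}
For every $t$ and $\rho$ there are labels $\lab_{t,\rho,1},\dots,\lab_{t,\rho,k}$ with these properties.
\begin{itemize}
\item[(a)] Each label determines $[p]_{j_0}$ and is determined by $[p]_{j_S}$.
\item[(b)] Each label takes at most $C\,2^{d2^{t-1}}$ values on any $j_0$-cell.
\item[(c)] For every $a\in A$ we have $v^a=\sum_{i=1}^ku_{a,i}$, where $u_{a,i}$ is a function of $\lab_{t,\rho,i}$ and $|u_{a,i}|\le C$.
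\end{itemize}
\end{lemma}

\begin{proof}
The vectors $n_s=2^{2^{t+s+1}}v_s$ are integral. Put $B=4m2^t$. For $a\in A$ we have $\sum_s2^{t+s+1}|a_s|<B$. Hence $z_a=2^Bv^a$ is a fixed integer multiple of $\prod_sn_s^{a_s}$, and $0\le z_a\le2^B$.

Take G\"odel's moduli $q_i=1+i\cdot k!\cdot2^{\lceil B/k\rceil}$ for $1\le i\le k$. A prime dividing two of them divides their difference, hence divides $k!\,2^{\lceil B/k\rceil}$, which is impossible. So they are pairwise coprime. Their product $M$ satisfies $2^B<M\le C2^B$.

Let $y_i$ be an inverse of $M/q_i$ modulo $q_i$, so that $\sum_iy_iM/q_i\equiv1\pmod M$. Writing $\{\cdot\}$ for the fractional part and using $0\le z_a/M<1$, we get
\[
\frac{z_a}{M}=\sum_{i=1}^k\Big\{\frac{z_ay_i}{q_i}\Big\}-\kappa_a
\qquad\text{for a \emph{carry} }\kappa_a\in\{0,\dots,k-1\}.
\]
Define
\[
\lab_{t,\rho,i}(p)=\Big([p]_{j_0},\ (n_s\bmod q_i)_{s<S},\ (\kappa_a)_{a\in A}\Big),
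\qquad
u_{a,i}=\frac{M}{2^B}\Big(\Big\{\frac{z_ay_i}{q_i}\Big\}-\frac{\kappa_a}{k}\Big).
\]
Property (a) is immediate. Property (c) holds because the residues of the $n_s$ determine $z_a$ modulo $q_i$. For (b), the number of values on a cell is at most $q_i^{dS}k^{|A|}\le C2^{dSB/k}$, and $SB/k=2^{t-1}$.
\end{proof}

For a function $g$ with $m$ continuous derivatives, let $\|g\|_*=\sum_{z\in\Z^d}D_z$, where $D_z$ is the maximum of $|\partial^\alpha g|$ over $z+[0,1]^d$ and $|\alpha|\le m$. Derivatives of a Gaussian are polynomials times that Gaussian, so
\begin{equation}\label{eq:gauss}
\|K_\sigma(x,\cdot)\|_*\le C\sigma^d\qquad\text{for all $x\in\R^d$ and $\sigma\ge1$.}
\end{equation}

\begin{lemma}\label{lem:expand}
Let $f(p)=g(2^Jp)$, where $J\in\Z$ and $\|g\|_*<\infty$. Put $\rho_t=\lceil J/2^t\rceil$, and choose any first stage $t_0\ge0$. Then $f=\sum_{t\ge t_0}\sum_{i=1}^kf_{t,i}$ pointwise, where $f_{t,i}$ is a function of $\lab_{t,\rho_t,i}$ and
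\[
\sum_Q\sup_Q|f_{t,i}|\le C\|g\|_*\cdot
\begin{cases}2^{2d2^t}&\text{if }t=t_0,\\ 2^{-2d2^t}&\text{if }t>t_0.\end{cases}
\]
Here $Q$ runs over the $2^t(\rho_t+1)$-cells.
\end{lemma}

The idea is to write the Taylor polynomial of $g$ in terms of the blocks and discard the small monomials. In the difference of two consecutive stages, every coefficient is then a Taylor remainder. Lemma~\ref{lem:labels} distributes the monomials among the labels.

\begin{proof}
Let $y=2^Jp$ lie in the cube $z+[0,1)^d$, with $z\in\Z^d$. Define
\[
\delta_t=2^t(\rho_t+1)-J\in[2^t,2^{t+1}),\qquad c_t=[y]_{\delta_t},\qquad V_t=2^{\delta_t}(c_{t+1}-c_t).
\]
All the $c_t$ lie in the same cube. Since $\lceil\rho_t/2^s\rceil=\rho_{t+s}$, the cuts \eqref{eq:cuts} for stage $t$ and position $\rho_t$ are $j_s=J+\delta_{t+s}$. So the blocks of $p$ are $v_s=V_{t+s}$.

For a finitely supported sequence $a=(a_r)_{r\ge t}$ of multi-indices, put
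\[
\omega(a)=\sum_r\delta_r|a_r|,\qquad \bar a=\sum_ra_r,\qquad a!=\prod_ra_r!,\qquad V^a=\prod_rV_r^{a_r}.
\]
Let $A_t$ be the set of such sequences with $\omega(a)<m\delta_t$. They satisfy $|\bar a|<m$ and $\sum_r2^{r-t}|a_r|<2m\le2^S$. So after shifting indices by $t$, we have $A_t\subset A$. Define
\[
T_t=\sum_{a\in A_t}\frac{\partial^{\bar a}g(c_t)}{a!}\,2^{-\omega(a)}V^a.
\]
The term $a=0$ is $g(c_t)$, and every other term is at most $D_z2^{-\delta_t}$ in absolute value. Thus $T_t\to g(y)$, and $f(p)=T_{t_0}+\sum_{t>t_0}(T_t-T_{t-1})$.

Fix $t>t_0$. For $a\in A_t$ let $\nu=\max\{0,\lceil m-\omega(a)/\delta_{t-1}\rceil\}$. The members of $A_{t-1}$ are exactly the sequences $(\beta,a)$ with $a\in A_t$ and $|\beta|<\nu$. Therefore $T_t-T_{t-1}=\sum_{a\in A_t}\gamma_{t,a}V^a$, where
\[
\gamma_{t,a}=\frac{2^{-\omega(a)}}{a!}\Big(\partial^{\bar a}g(c_t)-\sum_{|\beta|<\nu}\frac{\partial^{\bar a+\beta}g(c_{t-1})}{\beta!}(c_t-c_{t-1})^\beta\Big).
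\]
Since $|\bar a|\le\omega(a)/\delta_{t-1}$ and $|\bar a|<m$, we have $|\bar a|+\nu\le m$. Taylor's theorem, or the trivial bound when $\nu=0$, gives
\[
|\gamma_{t,a}|\le CD_z2^{-\omega(a)-\nu\delta_{t-1}}\le CD_z2^{-m\delta_{t-1}}\le CD_z2^{-4d2^t}.
\]
For $t=t_0$, let $\gamma_{t,a}$ be the coefficient of $V^a$ in $T_{t_0}$, so that $|\gamma_{t,a}|\le D_z$.

In both cases $\gamma_{t,a}$ depends only on $c_t$, which every label $\lab_{t,\rho_t,i}$ determines. Set $f_{t,i}=\sum_{a\in A_t}\gamma_{t,a}u_{a,i}$, with $u_{a,i}$ from Lemma~\ref{lem:labels}(c). Each unit cube contains $2^{d\delta_t}\le2^{2d2^t}$ possible values of $c_t$. Summing over these and over $z$ gives the bounds.
\end{proof}

\section{Kernel Discrepancy Bounded using Sorted Orders}
\label{sec:upper}

For each $i$, the labels form an array with rows $t$ and columns $\rho$. Reading down a column gives an order that handles every precision. Reading along a row gives an order that handles every scale. Two values of a label are always compared lexicographically.

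\paragraph{One bandwidth.}
For $\rho\ge0$ and $1\le i\le k$, the \emph{column order} $\prec_{\rho,i}$ compares points lexicographically by the sequence $(\lab_{0,\rho,i},\lab_{1,\rho,i},\dots)$. The cells shrink to points as $t$ grows, so this is a total order.

\begin{lemma}\label{lem:column}
In the setting of Lemma~\ref{lem:expand} with $J\ge0$, the function $f$ has an expansion of cost at most $C\|g\|_*2^{4d2^{t_0}}$ over the column orders with $0\le\rho\le\rho_{t_0}$.
\end{lemma}

\begin{proof}
Prescribing the labels of stages $0,\dots,t$ defines an interval of $\prec_{\rho,i}$. A cell of stage $t$ lies in one cell of each earlier stage. By Lemma~\ref{lem:labels}(a,b), it is therefore a disjoint union of at most
$\prod_{r=0}^tC2^{d2^{r-1}}\le C^{t+1}2^{d2^t}$
such intervals. For $\rho=\rho_t$, the function $f_{t,i}$ is constant on each of them. The total cost is thus at most
\[
Ck\|g\|_*\Big(C^{t_0+1}2^{3d2^{t_0}}+\sum_{t>t_0}C^{t+1}2^{-d2^t}\Big).
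\]
The claim follows because $\sum_{t\ge0}C^{t+1}2^{-d2^t}$ converges.
\end{proof}

\begin{theorem}\label{thm:one}
For each $\sigma>0$ there are $O(d\log d)$ orders of $\R^d$ that dominate $\cK_\sigma$ with a loss depending only on $d$. Their intervals have VC-dimension at most $\log_2d+O(\log\log d)$. For the Laplace kernel $\exp(-\|x-p\|/\sigma)$, $O(d^2\log d)$ orders suffice.
\end{theorem}

\begin{proof}
Rescale so that $\sigma=1$. For the Gaussian, apply Lemma~\ref{lem:column} with $J=t_0=0$, together with \eqref{eq:gauss}. Only the $k$ orders $\prec_{0,i}$ are used. If their intervals shatter $V$ points, then $2^V\le kV^2+1$, which gives the bound on $V$.

For the Laplace kernel, take all column orders with $\rho\le16d$, and use the identity
\begin{equation}\label{eq:laplace}
e^{-\|x-p\|}=\frac1{\sqrt\pi}\int_0^\infty e^{-s^2/4}K_s(x,p)\,\mathrm{d}s.
\end{equation}
For $s\ge1$, the choice $J=t_0=0$ shows that $\cK_s$ is dominated with loss $Cs^d$. For $s<1$, choose $J$ with $2^Js\in[1,2)$, so that $\|g\|_*\le C$. Let $t_0\ge0$ be least with $2^{t_0}\ge J/(16d)$. Then $\rho_{t_0}\le16d$ and $2^{t_0}\le1+J/(8d)$, so the loss is at most $C2^{J/2}\le Cs^{-1/2}$. Both bounds are integrable against $e^{-s^2/4}$.
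\end{proof}

\paragraph{All bandwidths.}
Fix $t$ and $i$, and let $\rho$ run over one residue class modulo $2^{S+1}$. By \eqref{eq:cuts} we have $j_S\le2^t(\rho+2^{S+1})$, which is less than the depth $j_0$ of the next position in the class. By Lemma~\ref{lem:labels}(a), each label in this sequence therefore determines all the earlier ones.

The \emph{row order} first compares the orthants of two points, counting $0$ as positive. Two distinct points in one orthant have equal labels for all sufficiently negative $\rho$, and different labels for all sufficiently large $\rho$. We compare them at the first label where they differ. Every cell lies in one orthant, so every level set of a label in the sequence is an interval.

Let $\cO_t$ be the family of the $k2^{S+1}=O(d^2\log d)$ row orders of stage $t$.

\begin{lemma}\label{lem:row}
For every $t_0\ge0$, every $f\in\Kall$ has an expansion over $\bigcup_{t\ge t_0}\cO_t$ in which the intervals of $\cO_{t_0}$ cost at most $C2^{3d2^{t_0}}$, and those of $\cO_t$ cost at most $C2^{-d2^t}$ for each $t>t_0$.
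\end{lemma}

\begin{proof}
If $f$ has bandwidth $\sigma$, apply Lemma~\ref{lem:expand} with $2^J\sigma\in[1,2)$. Then $\|g\|_*\le C$ by \eqref{eq:gauss}. Expand $f_{t,i}$ over the level sets of its label. These are intervals of $\cO_t$, and there are at most $C2^{d2^{t-1}}$ of them in each cell.
\end{proof}

\begin{theorem}\label{thm:all}
For all integers $n\ge2$ and $r\ge1$ there is a family $\cO$ of $O(rd^2\log d)$ orders of $\R^d$ such that, for every set $P$ of at most $n$ points and every coloring $\chi$,
\[
\disc(P,\chi,\Kall)\le C\,n^{6d/2^r}\,\disc(P,\chi,\cO).
\]
In particular, $r=\lceil\log_2\log_2n\rceil+1$ gives a loss depending only on $d$.
\end{theorem}

\begin{proof}
Let $T=\lceil\log_2\log_2n\rceil$, $t_0=\max\{0,T-r\}$ and $\cO=\cO_{t_0}\cup\dots\cup\cO_T$. Since $2^{t_0}\le1+2^{1-r}\log_2n$, the stages up to $T$ in Lemma~\ref{lem:row} cost at most $Cn^{6d/2^r}$. The later stages contribute at most $Cn\sum_{t>T}2^{-d2^t}\le C$ to the discrepancy. Finally, $\disc(P,\chi,\cO)\ge1$ for nonempty $P$, because single points are intervals.
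\end{proof}

\paragraph{Streaming.}
The later rows have very small cost, so they need only coarse summaries. We use the theorem of Gupta, Singhal and Wu~\cite[Theorem 1.2]{GSW24}. It implies that for a stream of $n$ elements of $\{1,\dots,U\}$, a deterministic algorithm with $O(\eps^{-1}\log(nU))$ bits can report every rank within $\eps n$.

\begin{corollary}\label{cor:stream}
Let $d$ be constant and let $P$ be a stream of $n$ points of $\{0,\dots,2^b-1\}^d$. There is a deterministic one-pass sketch of $O(\eps^{-1}(b+\log n))$ bits that determines $\kde_{P,\sigma}(x)$ within $\eps$ for all $x\in\R^d$ and $\sigma>0$. The same sketch serves the Laplace kernel at every bandwidth.
\end{corollary}

\begin{proof}
Consider an order of $\cO_t$. Its labels with $j_S\le-b$ are the same for all inputs, and its first label with $j_0\ge0$ identifies the input. So only $O(1+b/2^t)$ labels matter. Given its predecessor, each has $2^{O(2^t)}$ possible values. Concatenating fixed-length, order-preserving codes for them gives an integer key of $O(b+2^t)$ bits that realizes the order.

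Let $\eps_t=\eps\,2^{2^{t-1}}$. If $\eps_t<1$, keep a rank sketch with error $\eps_t$ for each order of $\cO_t$. Otherwise estimate all its interval counts by $0$. Either way, each count is known within $2\eps_tn$. By Lemma~\ref{lem:row} with $t_0=0$, the error in $\kde_{P,\sigma}(x)$ is at most $C\sum_t2^{-d2^t}\eps_t=O(\eps)$. The space is
\[
\sum_tO\big(\eps_t^{-1}(b+2^t+\log n)\big)=O\big(\eps^{-1}(b+\log n)\big).
\]
Now rescale $\eps$. For the Laplace kernel, average the estimates as in \eqref{eq:laplace}.
\end{proof}

The term $b/\eps$ is necessary once $2^b\ge1/\eps^2$, since queries of tiny bandwidth recover any input set of $\lfloor1/(3\eps)\rfloor$ points.

\section{Lower Bound for One Bandwidth}
\label{sec:lb-one}

Both lower bounds use the fact that two Gaussians detect a change in one coordinate. Let $\mathbf e_r$ be a standard basis vector. Then $\ln K_1(\mathbf e_r,p)-\ln K_1(0,p)=2p_r-1$, and both kernels are at least $e^{-d}$ on $[0,1]^d$. So for $p,q\in[0,1]^d$,
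\begin{equation}\label{eq:detect}
|K_1(0,p)-K_1(0,q)|+|K_1(\mathbf e_r,p)-K_1(\mathbf e_r,q)|\ge2e^{-d}|p_r-q_r|.
\end{equation}

\begin{theorem}\label{thm:lb-one}
If $\cR$ dominates $\cK_\sigma$ with any finite loss, then its VC-dimension is at least $\lfloor\log_2d\rfloor$. If $\cR$ consists of the intervals of $k$ orders, then $k\ge d$.
\end{theorem}

\begin{proof}
Assume $\sigma=1$, let $\Lambda$ be the loss, and let $X=\{1/N,2/N,\dots,1\}^d$. On $X$, expand the $d+1$ Gaussians centered at $0,\mathbf e_1,\dots,\mathbf e_d$, each with cost at most $\Lambda$. Draw a range with probability proportional to the sum of the absolute values of its $d+1$ coefficients. By \eqref{eq:detect}, it separates any given pair of points of $X$ with probability at least $e^{-d}/((d+1)\Lambda N)$. By a union bound, some $s=O_{d,\Lambda}(N\log N)$ ranges separate all pairs. The points of $X$ thus have $N^d$ different membership patterns in these ranges.

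Any $s$ intervals from $k$ orders produce at most $(2s+1)^k$ patterns. Letting $N\to\infty$ gives $k\ge d$.

For general $\cR$, we have $N^d>\sum_{i<d}\binom si$ when $N$ is large. By the Sauer--Shelah lemma~\cite{Sau72}, there are $d$ ranges on which all $2^d$ patterns occur. Put $V=\lfloor\log_2d\rfloor$ and index $2^V$ of these ranges by the subsets of $\{1,\dots,V\}$. For each $v\le V$, choose a point that lies in exactly those of the $2^V$ ranges whose index contains $v$. These $V$ points are shattered.
\end{proof}

\section{Lower Bound for All Bandwidths}
\label{sec:lb-all}

It suffices to work in the plane. Let $P=\{0,\dots,2^b-1\}^2$ and $n=4^b$, with $b$ sufficiently large. Let $\cO$ be any family of $k$ orders of $P$, where $64^k\le\sqrt b$. The notations $\tilde O$ and $\tilde\Omega$ hide absolute constants and fixed powers of $b$.

We will find a scale at which each order either follows the geometry closely or scatters nearby points widely. Orders of the first kind barely notice short pairs of oppositely colored points, but a Gaussian does. For orders of the second kind, the contributions of different regions can be made to cancel.

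\paragraph{Choice of scale.}
For $0\le j\le b$, partition $P$ into dyadic \emph{$j$-squares} of side $2^j$. For each order $i$, also cut the sorted list into consecutive \emph{$j$-runs} of $4^j$ points. Let $Q_j(p)$ and $I_{i,j}(p)$ be the square and the run containing $p$, and define
\[
\tau_i(p,j)=\log_2\frac{4^j}{|Q_j(p)\cap I_{i,j}(p)|}\ge0.
\]
The intersection can only shrink as $j$ decreases, so
\begin{equation}\label{eq:mono}
\tau_i(p,j-L)\ge\tau_i(p,j)-2L\qquad(0\le L\le j).
\end{equation}

\begin{lemma}\label{lem:scale}
There are a partition $F\cup G$ of the orders, integers $j\le b$ and $L$, and a set $E\subset P$ with $|E|\ge n/b^2$, such that every $p\in E$ satisfies
\[
\sum_{i\in F}\tau_i(p,j-L)\le L/4\qquad\text{and}\qquad\tau_i(p,j)\ge8L\quad\text{for all }i\in G.
\]
Moreover $b/(8\cdot64^k)\le L\le b/4$ and $j-L\ge b/2$. If $G\ne\emptyset$, then $j+L\le b$.
\end{lemma}

\begin{proof}
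Let $L_0=64^k\lfloor b/(4\cdot64^k)\rfloor\in[b/8,b/4]$. For a fixed point $p$, start with $j=b$, $L=L_0$ and $G=\emptyset$. We maintain the condition on $G$, and stop when the condition on $F$ holds.

Suppose that it fails. Then for some $r\ge1$, the $r$th largest of the values $\tau_i(p,j-L)$, $i\in F$, is at least $2^{-r}L/4$; otherwise their sum would be less than $L/4$. Move the $r$ orders with the largest values to $G$, and replace $(j,L)$ by $(j-L,L/64^r)$. The new members of $G$ satisfy the condition because $2^{-r}/4\ge8/64^r$. The old members satisfy it by \eqref{eq:mono}, because $8L-2L\ge8L/64^r$.

The process stops at the latest when $F=\emptyset$. Throughout, $L=L_0/64^{|G|}$ is an integer and $j-L\ge b-2L_0\ge b/2$. After the first move, $j\le b-L_0$. The outcome is determined by the final pair $(j,G)$, which has at most $(b+1)2^k\le b^2$ values. Let $E$ be the set of points with the most common outcome.
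\end{proof}

Put $\ell=j-L$ and $h=2^{-L}$. Since $L\ge\sqrt b/8$, every fixed positive power of $1/h$ eventually exceeds every fixed power of $b$.

\paragraph{Construction.}
Put two points of $E$ in the same \emph{class} if they share their $\ell$-square and, for every $i\in F$, their $\ell$-run.

\begin{lemma}\label{lem:pairs}
There are $\tilde\Omega(n)$ disjoint pairs $\{p,q\}$, each inside a class, with $|p_1-q_1|=\tilde\Omega(h^{1/4}2^\ell)$.
\end{lemma}

\begin{proof}
Fix an $\ell$-square $Q$. Give each tuple of $\ell$-runs $(I_i)_{i\in F}$ the weight $\prod_{i\in F}(|Q\cap I_i|/4^\ell)$. These weights sum to $1$. By Lemma~\ref{lem:scale}, the tuple of any class in $Q$ has weight at least $h^{1/4}$. So there are at most $h^{-1/4}n/4^\ell$ classes in all. Hence at least $n/(2b^2)$ points lie in classes of size at least $s_0=h^{1/4}4^\ell/(2b^2)$. Since $\ell\ge b/2$ and $L\le b/4$, we have $s_0\ge4\cdot2^\ell$.

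Sort a class of size $s\ge s_0$ by first coordinate. For $r\le\lfloor s/2\rfloor$, pair its $r$th point with its $(r+\lfloor s/2\rfloor)$th point. A vertical line contains at most $2^\ell$ points of the class, so each pair has $|p_1-q_1|\ge s/2^{\ell+1}-1\ge s_0/2^{\ell+2}$.
\end{proof}

For each $j$-square $Q$, with lower left corner $z$, consider the two Gaussians of bandwidth $2^j$ centered at $z$ and $z+2^j\mathbf e_1$. Let $K_Q$ be the one with the larger sum of $|K_Q(p)-K_Q(q)|$ over the pairs in $Q$. In each of these pairs, set $\psi_Q=+1$ at a point where $K_Q$ is largest and $\psi_Q=-1$ at the other point. Set $\psi_Q=0$ everywhere else. By \eqref{eq:detect}, rescaled to $Q$, and Lemma~\ref{lem:pairs},
\begin{equation}\label{eq:trace}
\sum_Q\langle K_Q,\psi_Q\rangle\ge e^{-2}\sum_{\text{pairs}}\frac{|p_1-q_1|}{2^j}=\tilde\Omega(nh^{5/4}).
\end{equation}

\paragraph{Analysis.}
We first combine the $\psi_Q$ into a fractional coloring. For a function $w$ on $P$, write $w(I)=\sum_{p\in I}w(p)$.

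\begin{lemma}\label{lem:fractional}
There are $w\in[-1,1]^P$ and a $j$-square $Q^*$ such that $|\langle K_{Q^*},w\rangle|=\tilde\Omega(4^\ell h^{-3/4})$, while $|w(I)|\le2\cdot4^\ell$ for every interval $I$ of $\cO$.
\end{lemma}

\begin{proof}
For a vector $\xi$ indexed by the $n/4^j$ squares, put $w_\xi=\sum_Q\xi_Q\psi_Q$. Let $W$ be the subspace of those $\xi$ for which $w_\xi$ sums to zero on every $(j+L)$-run of every order in $G$. Its codimension is at most $kh^2n/4^j$. Let $\Pi$ be the orthogonal projection onto $W$, and draw $\xi$ from the centered Gaussian distribution with covariance $\Pi$. For any vector $u$, the variable $\langle u,\xi\rangle$ is normal with standard deviation $\|\Pi u\|\le\|u\|$.

\emph{The kernel.}
Let $U$ be the matrix with entries $U_{QQ'}=\langle K_Q,\psi_{Q'}\rangle$ and rows $u_Q$. We have $|U_{QQ'}|\le4^j\max_{Q'}K_Q$. By the decay of the Gaussian, all absolute row and column sums are $O(4^j)$, and hence so is the operator norm. Thus $|\tr(U(\mathrm{Id}-\Pi))|=O(knh^2)$, which is negligible compared with \eqref{eq:trace}. It follows that
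\[
\sum_Q\|\Pi u_Q\|\ge\tr(U\Pi)=\tilde\Omega(nh^{5/4}).
\]
So some square $Q^*$ has $\|\Pi u_{Q^*}\|=\tilde\Omega(4^jh^{5/4})=\tilde\Omega(4^\ell h^{-3/4})$. With probability more than $1/2$,
\[
|\langle K_{Q^*},w_\xi\rangle|=|\langle u_{Q^*},\xi\rangle|\ge\tfrac12\|\Pi u_{Q^*}\|.
\]

\emph{Orders in $F$.}
Each pair lies inside one $\ell$-run, so $w_\xi$ sums to zero on every $\ell$-run. An interval $I$ consists of whole runs and at most two partial ones. Hence $|w_\xi(I)|\le2\cdot4^\ell\|\xi\|_\infty$. With probability $1-o(1)$ we have $\|\xi\|_\infty\le b$.

\emph{Orders in $G$.}
Let $I'$ be an interval inside one $(j+L)$-run. It meets at most $h^{-2}$ of the $j$-runs. By Lemma~\ref{lem:scale}, each $j$-run contains at most $4^jh^8$ points of $E\cap Q$, for any $j$-square $Q$. Hence $|\psi_Q(I')|\le4^jh^6$. Also $\sum_Q|\psi_Q(I')|\le|I'|\le4^jh^{-2}$. So the standard deviation of $w_\xi(I')$ is at most
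\[
\Big(\sum_Q\psi_Q(I')^2\Big)^{1/2}\le4^jh^2=4^\ell.
\]
There are at most $kn^2$ such intervals, and $2kn^2e^{-b^2/2}=o(1)$. So with probability $1-o(1)$, all of them have $|w_\xi(I')|\le b\,4^\ell$. Whole $(j+L)$-runs sum to zero, so every interval $I$ then has $|w_\xi(I)|\le2b\,4^\ell$.

Choose $\xi$ for which all three events occur, and put $w=w_\xi/b$.
\end{proof}

It remains to round $w$. We use the Beck--Fiala theorem~\cite{BF81} in its matrix form: if every column of a real matrix $H$ has $\ell_1$-norm at most $\Delta$, then for every $w\in[-1,1]^n$ there is $\chi\in\{-1,+1\}^n$ with $\|H(\chi-w)\|_\infty\le2\Delta$.

\begin{theorem}\label{thm:lb-all}
Let $n$ be a sufficiently large power of $4$, and let $P$ be the $\sqrt n\times\sqrt n$ grid. For every family $\cO$ of $k$ orders of $P$, where $1\le k\le\frac1{13}\log_2\log_2n$, there is a coloring $\chi$ with
\[
\disc(P,\chi,\Kall)\ge n^{1/64^{k+1}}\cdot\disc(P,\chi,\cO).
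\]
\end{theorem}

\begin{proof}
The bound on $k$ gives $64^k\le\sqrt b$ for large $b$, so Lemma~\ref{lem:fractional} applies. Let the rows of $H$ be $K_{Q^*}$ and the indicators of all runs, of all sizes, in all orders. We may take $\Delta=k(b+1)+1$. Round $w$ to $\chi$. Every interval is a disjoint union of $O(b)$ runs, so
\[
\disc(P,\chi,\cO)\le2\cdot4^\ell+O(b\Delta)=\tilde O(4^\ell),
\]
whereas
\[
|\langle K_{Q^*},\chi\rangle|\ge|\langle K_{Q^*},w\rangle|-2\Delta=\tilde\Omega(4^\ell h^{-3/4}).
\]
For large $b$ the ratio is at least $h^{-1/2}=2^{L/2}\ge2^{b/(16\cdot64^k)}\ge n^{1/64^{k+1}}$.
\end{proof}

Throughout this range of $k$, the loss is at least $2^{\sqrt b/32}$, which exceeds every fixed power of $\log n$. Together with Theorem~\ref{thm:all}, this gives the following.

\begin{corollary}
Fix $d\ge2$. The number of orders needed to dominate Gaussian kernels of all bandwidths on sets of at most $n$ points, with constant loss, is $\Theta(\log\log n)$. The same holds if a polylogarithmic loss is allowed, or if the orders may depend on the point set.
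\end{corollary}

\end{document}
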